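# FEDERATED LEARNING WITH UNKNOWN PER-COORDINATE LEARNING RATES: NEAR-OPTIMAL ROUND COMPLEXITY FOR CONVEX LOSSES WITH LIPSCHITZ HESSIANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, up to logarithms, how many rounds a federated server needs when it must learn per-coordinate learning rates from averaged updates. Client losses are smooth and convex, with $Q$-Lipschitz Hessians and gradient dissimilarity uniformly bounded by $\sigma$. Clients take one local gradient step, a cohort of $n$ clients can be recalled for polylogarithmically many rounds, and arithmetic is exact. The server must match, within $\varepsilon$, a model $u$ with $\|u\|\le B$ and $\sum_jD_ju_j^2\le N^2$, where $D$ is an unknown diagonal upper bound on the Hessian. For $\varepsilon$ below a constant multiple of $N^2$, the minimax number of rounds is

$$\tilde\Theta\left(\frac{N}{\sqrt\varepsilon}+\Big(\frac{QB^3}{\varepsilon}\Big)^{2/7}+\frac{\sigma^2B^2}{n\varepsilon^2}\right).$$

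The middle term is the price of not knowing $D$. The dimension and the global smoothness constant enter only through logarithms. The upper bound is attained by an ADAGRAD-type server that also adapts to unknown per-coordinate noise levels.

## FIELD

**[0001]** This paper concerns the communication complexity of adaptive server optimizers in federated learning (FL).

## BACKGROUND

**[0002]** In the FEDOPT framework (Reddi et al., 2021), the server applies a per-coordinate optimizer to averaged client updates, so adaptivity costs the clients nothing. The guarantees given there depend on one smoothness constant and on total variances. They do not show that the server finds good per-coordinate learning rates.

**[0003]** Later work addresses parts of this question. Accelerated ADAGRAD methods (Ene et al., 2021; Kovalev, 2025) have errors of order $r^2\sum_jD_j/T^2+r\sum_j\sigma_j/\sqrt T$. Here $\sigma_j$ is the noise in coordinate $j$, and $r$ is a supplied radius common to all coordinates. Kovalev leaves parameter-free diagonal methods as a question.

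**[0004]** Multidimensional backtracking (Kunstner et al., 2023) competes with the best diagonal preconditioner, without acceleration and with a loss of $\sqrt{2d}$ in dimension $d$. Online scaling competes after a warm-up phase (Gao et al., 2024). For quadratics with optimally scaled condition number $\kappa$, Jambulapati et al. (2023) find a preconditioner with $\tilde O(\kappa^{1.5})$ matrix-vector products. They also show that Jacobi scaling solves the problem in $\tilde O(\kappa)$ iterations.

## SUMMARY

**[0005]** The first result is a server optimizer, FEDPROBE, for the convex setting of Assumptions 1 and 2 below. After $\tilde O(T)$ rounds, the main curvature and noise terms in its guarantee are

$$\frac{\sum_jD_ju_j^2}{T^2}+\frac{\sum_j\sigma_j|u_j|}{\sqrt{nT}}.$$

None of the numbers $D_j$, $\sigma_j$, $|u_j|$ is supplied. Under full participation, the only other term is $Q\|u\|^3/T^{7/2}$.

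**[0006]** The second result shows that no randomized server using gradient queries can improve this last term. The lower bound holds on instances that take only ten rounds when $D$ is known.

## DETAILED DESCRIPTION

### Overview

**[0007]** FEDPROBE keeps a gradient sum $z$ and an accumulator $v$ of squares. Its learning rates grow with the coordinates of its iterate. Before each step, it perturbs the broadcast model to find directions in which those rates are unstable, and adds the squared responses to $v$. A second routine finds a diagonal step that makes nearly as much progress as any valid preconditioner. Both routines see only local curvature. When that information becomes inaccurate, a potential function has already decreased substantially, which accounts for the exponent $7/2$.

**[0008]** Several ingredients come from earlier work:

- Coupled gradient and mirror steps follow Allen-Zhu and Orecchia (2017).
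- The mirror potential combines hyperbolic entropy (Ghai et al., 2020) with parameter-free online learning (McMahan and Orabona, 2014).
- The second routine solves a packing semidefinite program. Allen-Zhu et al. (2016) use Lieb–Thirring inequalities for such programs.
- The exponent $7/2$ is known from second-order optimization (Monteiro and Svaiter, 2013; Arjevani et al., 2019). Momentum damping follows Carmon et al. (2022).
- Lower bounds from locally smoothed maxima appear in Guzmán and Nemirovski (2015).

### Example Federated Learning Setting

**[0009]** The objective is $f(x)=\mathbb E_iF_i(x)$ on $\mathbb R^d$, a weighted average of finitely many client losses. The initial model is $0$. A cohort $\mathcal S$ consists of $n$ independently drawn clients, and $F_{\mathcal S}$ is their average loss.

**[0010]** In each round, the server broadcasts a point $x$ to a fresh cohort or to one drawn earlier. Each client takes one local gradient step with learning rate $\eta_l$. The server receives only the average update $-\eta_l\nabla F_{\mathcal S}(x)$. Clients keep no state.

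**Assumption 1.** Each $F_i$ is convex and twice differentiable, $\nabla^2F_i\preceq LI$, and $\|\nabla^2F_i(x)-\nabla^2F_i(y)\|\le Q\|x-y\|$.

**Assumption 2.** For all $i,j,x$, one has $|\partial_jF_i(x)-\partial_jf(x)|\le\sigma_j$, where $\sum_j\sigma_j^2\le\sigma^2$.

**[0011]** Full participation is covered by treating $f$ as the only client. Then $\sigma=0$, regardless of the actual heterogeneity.

**[0012]** A diagonal matrix $D$ is *valid* if $\nabla^2f(x)\preceq D$ for all $x$. Write $\|x\|_D^2=x^\top Dx$. Unmarked norms are Euclidean or spectral. Squares, absolute values and inequalities of vectors are coordinatewise. The letters $C,c$ denote positive absolute constants.

**[0013]** The server is given a crude bound $\Lambda$, larger than an absolute constant, on $d,T,L,Q,\sigma,\|\nabla f(0)\|,\varepsilon$ and $1/\varepsilon$. Put $\ell=\ln\Lambda$. Tildes hide powers of $\ell$.

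### Example Federated Optimization

**[0014] Theorem 1.** Let Assumptions 1 and 2 hold. Given $\varepsilon,Q,\sigma,\Lambda$ and an integer $T\ge1$, Algorithm 1 uses $O(T\ell^4)$ rounds. It uses each cohort within a window of $O(\ell^3)$ rounds. With probability at least $9/10$, its output satisfies $f(y)\le f(u)+\varepsilon$ for every $u$ with $\|u\|\le\Lambda$ for which some valid $D$ gives

$$\frac{\|u\|_D^2}{T^2}+\frac{Q\|u\|^3}{T^{7/2}}+\frac{\sum_j\sigma_j|u_j|}{\sqrt{nT}}+\frac{\sigma\|u\|}{\sqrt n\,T}+\sqrt{\frac{Q\sigma}{n}}\frac{\|u\|^2}{T^2}\le\frac{\varepsilon}{C\ell^3}.\tag{1}$$

If $\sigma=0$, the probability is at least $1-1/\Lambda$.

**[0015]** Set $\alpha=1/T$, $T'=2^{13}T$, $b=2^{-12}$ and $\nu=\Lambda^{-4}$. For $z\in\mathbb R^d$ and $v>0$, let $s_j=\sqrt{v_j}$ and $\zeta_j=z_j/s_j$. Define a vector, a diagonal matrix of learning rates, and a scalar by

$$x_j(z,v)=\nu\sinh\zeta_j,\qquad P_j(z,v)=\frac{\alpha\nu\cosh\zeta_j}{s_j},\qquad U(z,v)=\alpha\nu\sum_js_j\cosh\zeta_j.$$

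An epoch with error level $\Gamma$ uses

$$\lambda=C_1\left[\Big(\frac{Q^2\Gamma}{T}\Big)^{1/3}+\sqrt{\frac{\ell Q\sigma}{n}}+\frac{\ell^3\sigma^2}{n\Gamma}\right]+\Lambda^{-4},\tag{2}$$

where $C_1$ is a large absolute constant. In every epoch, $\Lambda^{-4}\le\lambda\le\Lambda^4$.

**[0016]** The call GRAD$(x)$ queries two fresh cohorts at $x$. It returns the first gradient and records the coordinatewise absolute difference of the two. STABILIZE and RATES are defined in the next section.

---

**Algorithm 1 FEDPROBE**

Start with $y=0$ and $\theta=0$. Let $k_0$ be least with $(3/2)^{k_0}\varepsilon\ge\Lambda^2$. For $k=k_0,\dots,1$, run an epoch with $\Gamma=(3/2)^k\varepsilon$. Then output $y$.

An epoch sets $A=1$, $z=0$, $v_j=(\alpha\nu\lambda)^2$, and repeats the following $T'$ times.

1. Set $v\leftarrow v+4\ell\theta^2$, $\tau=\alpha/(A+\alpha)$ and $\bar m=(1-\tau)y+\tau x(z,v)$.
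2. Draw a fresh cohort $\mathcal S$ for probing at $\bar m$. Update $v$ by STABILIZE.
3. Set $x=x(z,v)$ and $P=P(z,v)$. If $U(z,v)>8\Gamma$, end the epoch.
4. Set $m=(1-\tau)y+\tau x$ and $g^0=\mathrm{GRAD}(m)$. Obtain $\tilde g$ from $g^0$ by zeroing entries with $|g^0_j|<16\theta_j$.
5. Set $\bar P=\mathrm{RATES}(\tilde g)$, $W=(P+\bar P)/24$ and $a=\|\tilde g\|_W$.
6. Let $\gamma$ be the first of $1,\frac12,\dots,2^{-\lceil5\log_2\Lambda\rceil}$ with $\langle\mathrm{GRAD}(m-\gamma W\tilde g),W\tilde g\rangle\ge a^2/2-\Gamma/T'$. If there is none, let $\gamma=0$. Set $\omega=b\gamma$.
7. Draw $g=\mathrm{GRAD}(m)$. Set $z\leftarrow z-\omega g$ and $v\leftarrow v+\omega^2g^2$.
8. Set $y\leftarrow\dfrac{(1-\omega)Ay+\omega(A+\alpha)(m-\gamma W\tilde g)}{A+\omega\alpha}$, then $A\leftarrow A+\omega\alpha$.
9. Replace $\theta$ by the coordinatewise maximum of $\theta$ and the differences recorded in this iteration.

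---

**[0017]** Let $\mathcal F(N,B,Q,\sigma)$ consist of the instances satisfying both assumptions, each with a reference model $u$ such that $\|u\|\le B$ and $\|u\|_D\le N$ for some valid $D$. A server *solves* this class if it achieves $f(y)\le f(u)+\varepsilon$ with probability at least $9/10$ on every instance. It is told neither $u$ nor $D$.

**[0018] Corollary 1.** FEDPROBE solves $\mathcal F(N,B,Q,\sigma)$ in $\tilde O(1+R_*)$ rounds, where

$$R_*=\frac{N}{\sqrt\varepsilon}+\Big(\frac{QB^3}{\varepsilon}\Big)^{2/7}+\frac{\sigma^2B^2}{n\varepsilon^2}.$$

*Proof.* Take $\Lambda\ge B$. The third and fourth terms of (1) are at most $\sigma B/\sqrt{nT}$. The fifth is at most the geometric mean of this quantity and $QB^3/T^{7/2}$. ∎

**[0019] Theorem 2.** Let $\varepsilon\le N^2/48$. Every randomized server that solves $\mathcal F(N,B,Q,0)$ in $R$ rounds has $R+1\ge c(QB^3/\varepsilon)^{2/7}$. This holds in dimension $100(R+1)$, even if each query also reveals the value and Hessian of $f$.

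**[0020] Corollary 2.** Let $\varepsilon\le cN^2$. Every randomized server that solves $\mathcal F(N,B,Q,\sigma)$ under the protocol of [0010] needs at least $cR_*-1$ rounds.

**[0021]** For the best valid $D$, the quantity $\|u\|_D^2$ is no larger than $L\|u\|^2$ or the ADAGRAD quantity $\|u\|_\infty^2\sum_jD_j$. The gain can be arbitrarily large. For a quadratic with Hessian $\mathrm{diag}(1,t^2)$ and $u=(1,1/t)$, it equals $2$, while the other two are at least $t^2$.

**[0022]** Restarting gives a strongly convex consequence. Assume full participation, $D/\kappa\preceq\nabla^2f\preceq D$, $\nabla^2f\succeq\mu_0I$ and $f(0)-\min f\le\Delta$, with these scalars known. The minimizer satisfies $\|u\|_D^2\le2\kappa\Delta$ and $\|u\|^2\le2\Delta/\mu_0$. Apply Theorem 1 with $\varepsilon=\Delta/2$, recenter, and repeat. Each halving of the error takes $\tilde O(\sqrt\kappa+(Q^2\Delta/\mu_0^3)^{1/7})$ rounds.

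### Additional Example Algorithms

**[0023]** Fix a valid $D$. Replace it by $2\min(D,LI)$, which at most doubles $\|u\|_D^2$. The new matrix is valid: split a vector according to whether $D_j\le L$, and use $\|x+x'\|_H^2\le2\|x\|_H^2+2\|x'\|_H^2$ for $H\succeq0$. Now put

$$D'=D+2\lambda I,\qquad H=\nabla^2F_{\mathcal S}(\bar m)+\lambda I.$$

Set $q=\lceil3\log_2\Lambda\rceil$, $p=2q$, $\rho=\Lambda^{-9}$ and $N_0=\lceil C\ell^2\rceil$, with $C$ sufficiently large. After one query at $\bar m$, each further round evaluates

$$\hat H(w)=\frac{\|w\|}{\rho}\Big[\nabla F_{\mathcal S}\Big(\bar m+\frac{\rho w}{\|w\|}\Big)-\nabla F_{\mathcal S}(\bar m)\Big]+\lambda w.$$

---

**Algorithm 2 PROBE, STABILIZE and RATES**

**PROBE$(P)$.** Draw $w_0\sim\mathcal N(0,I)$ and compute $w_{k+1}=P^{1/2}\hat H(P^{1/2}w_k)$ for $k<q$. Return $h=P^{-1/2}w_q/\sqrt{\langle w_{q-1},w_q\rangle}$ and $\mu=\|h\|_P^2$.

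Below, a *median* $r$ of numbers $r_j$ uses the weights $P_jh_j^2$ on indices with $h_j\ne0$. Each of $\{r_j\le r\}$ and $\{r_j\ge r\}$ has weight at least $\mu/2$.

**STABILIZE.** Repeat at most $N_0$ times:

1. Call PROBE$(P(z,v))$, and stop if $\mu\le1$.
2. Take a median $r$ of $r_j=v_j/((1+|\zeta_j|)h_j^2)$, and set $v\leftarrow v+rh^2$.

**RATES$(g)$.** Start with $P^1=I$. For $k=1,\dots,N_0$:

1. Obtain $(h,\mu_k)$ from PROBE$(P^k)$.
2. Take a median $r$ of $r_j=g_j^2/h_j^2$. Form $P^{k+1}$ by multiplying the entries with $r_j\le r$ by $e^{-1/p}$.

Return $\bar P=N_0^{-1}\sum_kP^k/\mu_k$.

---

**[0024]** Define $\Psi(z,v)=\alpha\nu\sum_js_j(\cosh\zeta_j-2)$.

**Lemma 1.** The following hold in each coordinate.

- (a) $P$ decreases in $v$, and $-\partial_v\Psi\ge P/2$.
- (b) Increasing $v$ by $v/(1+|\zeta|)$ multiplies $P$ by a factor in $[1/2,e^{-1/9}]$.
- (c) If increasing $v$ changes $(x,\Psi)$ to $(x',\Psi')$, then $\alpha^2(x-x')^2\le2P(\Psi-\Psi')$, where $P$ is the initial rate.
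- (d) $\Psi(z-g,v+g^2)\le\Psi(z,v)-\alpha gx+2Pg^2$, and $P(z-g,v+g^2)\le eP(z,v)$.

*Proof.* One has $\partial_z\Psi=\alpha x$, $\partial_z^2\Psi=P$ and $-\partial_s\Psi=\alpha\nu k(\zeta)$, where $k(\zeta)=\zeta\sinh\zeta-\cosh\zeta+2$. The even function $k-\cosh$ vanishes at zero and has derivative $\zeta\cosh\zeta-\sinh\zeta\ge0$ for $\zeta\ge0$. Thus $k\ge\cosh\zeta$. Also

$$-\frac{\partial\ln P}{\partial\ln v}=\frac{1+\zeta\tanh\zeta}{2}\in\Big[\frac{1+|\zeta|}{4},\frac{1+|\zeta|}{2}\Big].$$

These facts give (a).

In (b), $|\zeta|$ falls by a factor of at most $\sqrt2$. The increase in $\ln v$ lies between $\ln2/(1+|\zeta|)$ and $1/(1+|\zeta|)$. Hence $\ln P$ falls by an amount in $[\ln2/(4\sqrt2),1/2]$.

For (c), note that $|\zeta|\cosh\zeta=\zeta\sinh\zeta+|\zeta|e^{-|\zeta|}\le2k$. So $\alpha|\partial_sx|\le-2\partial_s\Psi/s$, and integration gives $\alpha|x-x'|\le2(\Psi-\Psi')/s$ for the initial $s$. Multiply this by $\alpha|x-x'|\le\alpha|x|\le Ps$.

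For (d), first increase $v$ by $g^2$, obtaining $(x',\Psi')$. Moving $z$ then changes $\zeta$ by at most one, so the rate stays below $eP$. By Taylor's theorem, the final potential is at most $\Psi'-\alpha gx'+ePg^2/2$. By (c), $\alpha g(x-x')\le Pg^2/2+\Psi-\Psi'$. Adding proves (d). ∎

**[0025]** For a probe, write $M=P^{1/2}HP^{1/2}$ and $\Phi(P)=\operatorname{tr}M^p$. Consider the following events.

- **(E1)** Every probing cohort satisfies $\|\nabla^2F_{\mathcal S}(\bar m)-\nabla^2f(\bar m)\|\le\lambda/2$.
- **(E2)** In every probe, the component of $w_0$ along a top eigenvector of $M$, fixed beforehand, has length at least $2^{-q}\|w_0\|$.

**Lemma 2.** Each probe has an associated variable $X\in[0,1]$ whose conditional mean, given the past, is at least $1/3$. On (E1) and (E2):

- (a) $\|h\|_{D'^{-1}}^2\le1$.
- (b) $\|M\|/3\le\mu\le2\|M\|$.
- (c) Let $J$ be any set with $\sum_{j\in J}P_jh_j^2\ge\mu/2$. If $0\prec P'\preceq P$ is diagonal and $P'_j\le e^{-1/p}P_j$ on $J$, then $\Phi(P')\le e^{-X/10}\Phi(P)$.

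*Proof.* Integrating the Hessian gives $\hat H(w)=H_ww$ for a symmetric matrix satisfying $\|H_w-H\|\le Q\rho$ and $\lambda I\preceq H_w\preceq D'$. For the last argument $w$, one has $h=H_ww/\sqrt{w^\top H_ww}$. Thus $H_wD'^{-1}H_w\preceq H_w$ proves (a).

Since $\|M\|\ge\lambda\|P\|$, each multiplication uses a matrix within $(Q\rho/\lambda)\|M\|\le\Lambda^{-4}\|M\|$ of $M$. By (E2), for $k\le q$,

$$\|w_k-M^kw_0\|\le2q\Lambda^{-4}\|M\|^k\|w_0\|\le\|M^kw_0\|/100.\tag{3}$$

The ratios $\|M^kw_0\|/\|M^{k-1}w_0\|$ are nondecreasing by Cauchy–Schwarz. By (E2), the last is at least $\|M\|/2$. Therefore $\mu\ge\|w_q\|/\|w_{q-1}\|\ge\|M\|/3$. Also $\mu\le\|P^{1/2}H_wP^{1/2}\|\le2\|M\|$. This proves (b).

Put $\pi_j=(M^p)_{jj}/\Phi(P)$ and $\chi_j=(M^qw_0)_j/\sqrt{(M^p)_{jj}}$. Each $\chi_j$ is standard normal. Define

$$Y=\sum_j\pi_j\chi_j^2,\qquad Z=\sum_j\pi_j\chi_j^4,\qquad X=Y^2/Z.$$

Cauchy–Schwarz gives $X\le1$ and $\mathbb EX\ge(\mathbb EY)^2/\mathbb EZ=1/3$.

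The set $J$ carries at least half of $\|w_q\|^2$. By (3), it carries at least $4/9$ of $\|M^qw_0\|^2$. Hence $4Y/9\le\sqrt{\pi(J)Z}$, that is, $\pi(J)\ge16X/81$.

The Lieb–Thirring inequality states that $\operatorname{tr}(GMG)^p\le\operatorname{tr}(G^pM^pG^p)$ for $G,M\succeq0$ and $p\ge1$. With $G=(P'P^{-1})^{1/2}$, it gives

$$\frac{\Phi(P')}{\Phi(P)}\le\sum_j\pi_j(P'_j/P_j)^p\le1-(1-e^{-1})\pi(J)\le e^{-X/10}.\qquad∎$$

**[0026]** Let **(E3)** be the event that $\sum_{k\le N_0}X_k\ge N_0/4$ in every call of either routine. If STABILIZE stops early, set its remaining $X_k$ to one.

**Lemma 3.** On (E1)–(E3):

- (a) RATES returns $\bar P\preceq3H^{-1}$ with $\|g\|_{D'^{-1}}^2\le160\|g\|_{\bar P}^2$.
- (b) STABILIZE starts with $\|P\|\le9/\lambda$ and ends with $P\preceq3H^{-1}$.
- (c) Each update in STABILIZE lowers $\Psi$ by at least $r/8$, and $\sum_jrh_j^2/D'_j\le r$.

*Proof.* (a) Lemma 2(b) gives $P^k/\mu_k\preceq3H^{-1}$, and averaging preserves this. Let $J_k$ be the set shrunk at step $k$. The median property and Lemma 2(a) give

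$$\sum_{j\in J_k}g_j^2/D'_j\le r\le2\|g\|_{P^k}^2/\mu_k.\tag{4}$$

If coordinate $j$ is shrunk $n_j$ times, Lemma 2(c) gives

$$\lambda^pe^{-n_j}\le\Phi(P^{N_0+1})\le d(L+\lambda)^pe^{-N_0/40}.$$

Since $\ln d+p\ln(1+L/\lambda)=O(\ell^2)$, every $n_j$ is at least $N_0/80$. Summing (4) proves (a).

(b) At the start of an epoch, $P=I/\lambda$. Afterwards, the previous call and Lemma 1(a,d) give $\|P\|\le3e/\lambda\le9/\lambda$. Each update meets the hypothesis of Lemma 2(c), by Lemma 1(b). If the $N_0$-th probe still had $\mu>1$, then

$$2^{-p}\le\Phi(P)\le d\,[9(1+L/\lambda)]^p\,e^{-(N_0/4-1)/10},$$

which is impossible. So the routine stops with $\|M\|\le3\mu\le3$.

(c) Coordinates with $r_j\ge r$ keep at least half their rate during the update. By Lemma 1(a), $\Psi$ falls by at least $\sum_{r_j\ge r}P_jrh_j^2/4\ge r\mu/8\ge r/8$. The last assertion is Lemma 2(a). ∎

### Proof of Theorem 1

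**[0027] Round count.** An iteration uses $O(N_0q)=O(\ell^3)$ rounds, including $O(\ell)$ calls of GRAD. There are $O(\ell)$ epochs, each with $O(T)$ iterations.

**[0028] Events (E1)–(E3).** The function $F_i-f$ has gradient norm at most $\sigma$ and a $2Q$-Lipschitz Hessian. Taylor expansion over any distance $t$ gives $t\|\nabla^2(F_i-f)\|\le2\sigma+Qt^2$. Hence $\|\nabla^2(F_i-f)\|\le3\sqrt{Q\sigma}$.

The matrix Hoeffding inequality (Tropp, 2012) says that an average of $n$ independent centered symmetric matrices, each of norm at most $K$, has norm above $t$ with probability at most $2d\,e^{-nt^2/(8K^2)}$. Together with (2), this handles (E1).

A Gaussian start violates (E2) with probability $O(2^{-q}\sqrt d)=O(\Lambda^{-5/2})$, and there are $O(\Lambda\ell^3)$ probes. By Azuma's inequality, a call violates (E3) with probability at most $e^{-N_0/72}$. Thus these three events fail with total probability $o(1/\Lambda)$.

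**[0029] Sampling noise.** For a call of GRAD, let $\xi$ be the error of the returned gradient. Put $\delta=(|\xi|-\theta)_+$, so $|\xi|\le\theta+\delta$. Write $\mathbb E'$ for expectation given the past, and define

$$\Xi=\sum_{\text{all calls}}\big(\|\delta\|^2+\mathbb E'\|\delta\|^2\big).$$

Let $\bar\theta$ be the final value of $\theta$. Each $\xi_j$ is conditionally sub-Gaussian with variance parameter $\sigma_j^2/n$. Hence $\mathbb E\bar\theta_j^2\le C\ell\sigma_j^2/n$. Moreover, except with probability $o(1/\Lambda)$,

$$\bar\theta_j\le C\sigma_j\sqrt{\ell/n},\qquad\Big|\sum\omega\xi_j\Big|\le C\sigma_j\sqrt{T\ell/n}\tag{5}$$

for all $j$. The sums range over the calls in line 7 during any initial part of an epoch.

Let $\xi'$ be the independent error of the second cohort. Jensen's inequality gives $\mathbb E'\delta_j^2\le\mathbb E'(|\xi_j-\xi'_j|-\theta_j)_+^2$. The quantity inside the last expectation is at most the increase of $\theta_j^2$ in that iteration. Each iteration has $O(\ell)$ calls, so telescoping gives $\mathbb E\Xi\le C\ell^2\sigma^2/n$. By Markov's inequality and the choice of $C_1$, with probability at least $19/20$, every epoch has

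$$(\ell+1)\,\Xi/\lambda\le\Gamma/100.\tag{6}$$

If $\sigma=0$, then $\Xi=0$ surely.

**[0030]** For the call in line 7, put $\mathcal X=-\omega\alpha\langle\xi,x\rangle$. Its conditional mean is zero, because $\omega$ and $x$ are already fixed. The inequality $e^{t-t^2/2}\le1+t+t^2/2$ shows that

$$\exp\Big(\vartheta\sum\mathcal X-\frac{\vartheta^2}{2}\sum(\mathcal X^2+\mathbb E'\mathcal X^2)\Big)$$

is a supermartingale within each epoch. Take $\vartheta=300\ell/\Gamma$. By Ville's inequality, it stays below $\Lambda^3$ except with probability $\Lambda^{-3}$.

Cauchy–Schwarz and line 3 give $\mathcal X^2\le b^2U\|\xi\|_P^2\le8b^2\Gamma\|\xi\|_P^2$. Also $\|\xi\|_P^2\le2\|\theta\|_P^2+6\|\delta\|^2/\lambda$. Thus, throughout each epoch,

$$\sum\mathcal X\le\Gamma/100+\ell\sum\|\theta\|_P^2+\ell\,\Xi/\lambda.\tag{7}$$

These events have the probability claimed in Theorem 1, and none depends on $u$ or $D$. Assume them from now on.

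**[0031] The potential.** Fix $u,D$ satisfying (1). Consider an epoch that starts with $f(y)-f(u)\le\Gamma$. It suffices to prove that it ends with $f(y)-f(u)\le2\Gamma/3$. Indeed, $f(0)-f(u)\le\|\nabla f(0)\|\|u\|\le\Lambda^2$ starts the induction. Throughout the epoch, $1\le A\le3$ and $\tau\le\alpha\le1$.

Let $\delta^0$ and $\delta$ belong to the calls in lines 4 and 7. Then $|g|\le|\tilde g|+18\theta+\delta^0+\delta$, so

$$g^2\le2\tilde g^2+8\big((\delta^0)^2+\delta^2\big)+1296\,\theta^2.\tag{8}$$

Define an auxiliary vector $\hat v$, initially equal to $v$. It receives the increments $rh^2$ of STABILIZE. In line 7 it receives $\omega^2$ times the first two terms on the right of (8). Then

$$v\le\hat v+5\ell T'\bar\theta^2.\tag{9}$$

Set

$$V=A\big(f(y)-f(u)\big)+\Psi(z,v)-\alpha\langle z,u\rangle+\frac1{16}\sum_j\frac{\hat v_j}{D'_j}.$$

Initially $\Psi=-d\alpha^2\nu^2\lambda$, which outweighs the last term. Hence $V\le\Gamma$ at the start.

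**[0032] One iteration.** By Lemma 1(a), line 1 lowers $V$ by at least $2\ell\|\theta\|_P^2$, where $P$ is the rate in line 3. Let $\Delta\Psi\ge0$ be the decrease of $\Psi$ in STABILIZE. By Lemma 3(c), that routine lowers $V$ by at least $\Delta\Psi/2$.

Lemma 3 gives $W\preceq H^{-1}/4\preceq I/(4\lambda)$. Let $\beta=\lambda^{-1}\sum\|\delta\|^2$, summed over this iteration's calls of GRAD. The thresholding in line 4 ensures that each of their errors satisfies

$$|\langle\xi,W\tilde g\rangle|\le a^2/16+a\sqrt\beta/2\le a^2/8+\beta.\tag{10}$$

Convexity and the test in line 6 therefore give

$$f(m-\gamma W\tilde g)\le f(m)-\gamma(a^2/4-\beta-\Gamma/T').$$

Since $(A+\alpha)m=Ay+\alpha x$, convexity also gives

$$(A+\alpha)f(m)\le Af(y)+\alpha f(u)+\alpha\langle\nabla f(m),x-u\rangle.$$

Consequently, line 8 raises $A(f(y)-f(u))$ by at most

$$\omega\alpha\langle\nabla f(m),x-u\rangle-b\gamma^2a^2/4+4b(\beta+\Gamma/T').$$

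By Lemma 1(d), Lemma 3(a) and (8), line 7 raises the remaining terms of $V$ by at most

$$-\omega\alpha\langle g,x-u\rangle+\omega^2\big(4\|\tilde g\|_P^2+20\|\tilde g\|_{\bar P}^2+2592\|\theta\|_P^2+49\beta\big).$$

The first two terms in parentheses total at most $480a^2$, and $480b\le1/8$. Define the iteration's *gain* by $\mathcal G=\Delta\Psi/2+b\gamma^2a^2/8$. Altogether, $V$ increases by at most

$$\mathcal X+\omega\alpha\langle\xi,u\rangle-(2\ell-1)\|\theta\|_P^2+\beta+4b\Gamma/T'-\mathcal G.$$

By (5) and (1), the terms $\omega\alpha\langle\xi,u\rangle$ total at most $\Gamma/100$. An iteration interrupted in line 3 only lowers $V$. Summing over completed iterations and using (6) and (7) gives

$$V_{\rm end}\le1.04\,\Gamma-\sum\mathcal G.\tag{11}$$

**[0033] A lower bound on $V$.** Maximizing over $\zeta$ gives

$$\zeta u_j-\tfrac\nu2\cosh\zeta+2\nu\le|u_j|\operatorname{arsinh}(2|u_j|/\nu)+2\nu\le\phi_j:=6\ell|u_j|+2\nu.$$

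Thus $\Psi-\alpha\langle z,u\rangle\ge U/2-\alpha\sum_js_j\phi_j$. Apply (9) and the inequality $\alpha\sqrt{\hat v_j}\,\phi_j\le\hat v_j/(16D'_j)+4\alpha^2D'_j\phi_j^2$. The result is

$$V\ge A\big(f(y)-f(u)\big)+U/2-E,\qquad E=4\alpha^2\|\phi\|_{D'}^2+\alpha\sqrt{5\ell T'}\,\langle\bar\theta,\phi\rangle.$$

By (5) and $D'_j\le4\Lambda^4$,

$$E\le C\ell^2\left(\frac{\|u\|_D^2+\lambda\|u\|^2}{T^2}+\frac{\sum_j\sigma_j|u_j|}{\sqrt{nT}}\right)+\Lambda^{-2}.$$

Substitute (2). Up to constants, its three main terms contribute

$$\Gamma^{1/3}\Big(\frac{\ell^3Q\|u\|^3}{T^{7/2}}\Big)^{2/3},\qquad\ell^{5/2}\sqrt{\frac{Q\sigma}{n}}\frac{\|u\|^2}{T^2},\qquad\frac1\Gamma\Big(\frac{\ell^{5/2}\sigma\|u\|}{\sqrt n\,T}\Big)^2.$$

Its last term contributes $O(\ell^2\Lambda^{-2})$. Since $\Gamma\ge\varepsilon\ge1/\Lambda$, condition (1) with a large enough constant gives $E\le\Gamma/100$. By (11), the epoch ends with

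$$A\big(f(y)-f(u)\big)\le1.05\,\Gamma-U/2-\sum\mathcal G.\tag{12}$$

**[0034] Short steps.** Call an iteration *short* if $\gamma<1$, and *noisy* if $\beta>\Gamma/(2T')$. By (6), fewer than $T'/4$ iterations are noisy.

Consider an iteration that is not noisy. Suppose a trial value $\gamma'$ satisfies

$$\langle\nabla f(m)-\nabla f(m-\gamma'W\tilde g),W\tilde g\rangle\le a^2/4.\tag{13}$$

Since $\langle g^0,W\tilde g\rangle=a^2$, two applications of (10) show that the trial passes. Condition (13) holds whenever $\gamma'\le\lambda/L$, so $\gamma>0$.

Condition (13) also holds if the trial segment lies within distance $\lambda/(2Q)$ of $\bar m$. On that ball, (E1) gives $\nabla^2f\preceq H$, and $WHW\preceq W/4$. In particular, when $Q=0$, every short iteration is noisy.

Now suppose $Q>0$ and the iteration is short but not noisy. The trial $2\gamma$ failed, so one of the following holds.

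- $\|m-\bar m\|>\lambda/(4Q)$. Lemmas 1(c) and 3(b) give $\|m-\bar m\|^2\le18\Delta\Psi/\lambda$. Hence $\Delta\Psi\ge\lambda^3/(288Q^2)$.
- $\|2\gamma W\tilde g\|>\lambda/(4Q)$. Then $\gamma^2a^2\ge4\lambda\|\gamma W\tilde g\|^2\ge\lambda^3/(16Q^2)$.

In either case, $\mathcal G\ge2^{-19}\lambda^3/Q^2$.

**[0035] End of the epoch.** There are three cases.

1. The epoch stops in line 3. Then $U>8\Gamma$, and (12) gives $f(y)<f(u)$.
2. At least $T'/2$ iterations have $\gamma=1$. Then $A\ge2$, and (12) gives $f(y)-f(u)\le0.525\,\Gamma$.
3. Otherwise, at least $T'/4$ iterations are short and not noisy. Their gains total at least $2^{-8}T\lambda^3/Q^2$, which is at least $\Gamma$ by (2). Then (12) gives $f(y)-f(u)\le0.05\,\Gamma$.

Each case gives the required contraction. ∎

### Proofs of Theorem 2 and Corollary 2

**[0036] The instance.** Let $d=100(R+1)$. Put each coordinate in a hidden set $\mathcal W$ independently with probability $1/2$. Give every coordinate an independent offset $o_j$, exponentially distributed with mean one. Define

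$$G_0(x)=\max\Big\{0,\ \max_{j\in\mathcal W}(x_j-o_j)\Big\}.$$

Let $\varphi$ be the density proportional to $(1-(4dt)^2)_+^3$, and put $K(x)=\prod_j\varphi(x_j)$. Set

$$G=G_0*K,\qquad f_0(x)=G(x)+\frac1d\sum_j\Big(\frac{x_j^2}{96}-x_j\Big).$$

The function $G$ is convex and depends only on the coordinates in $\mathcal W$. Jensen's inequality and the support of $K$ give $G_0\le G\le G_0+1/(4d)$.

**[0037] Smoothness.** Let $\psi=\varphi'/\varphi$. Under $\varphi$, one has $\mathbb E\psi=0$ and $\mathbb E\psi^2+\mathbb E|\psi'|\le Cd^2$. For a unit vector $w$, independence of the coordinates gives

$$\int|\partial_wK|=\mathbb E\Big|\sum_jw_j\psi(x_j)\Big|\le Cd,$$

$$\int|\partial_w^2K|=\mathbb E\Big|\Big(\sum_jw_j\psi(x_j)\Big)^2+\sum_jw_j^2\psi'(x_j)\Big|\le Cd^2.$$

Since $G_0$ is 1-Lipschitz, $\|\nabla^2G\|\le Cd$, and $\nabla^2G$ is $Cd^2$-Lipschitz. A valid diagonal for $f_0$ is therefore $D_j=Cd$ on $\mathcal W$ and $D_j=1/(48d)$ elsewhere.

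Let $u_j=0$ on $\mathcal W$ and $u_j=48$ elsewhere. Then

$$\|u\|_D^2\le48,\qquad\|u\|\le48\sqrt d,\qquad f_0(u)\le\frac1{4d}-\frac{24(d-|\mathcal W|)}{d}.\tag{14}$$

**[0038] What a query reveals.** Fix the server's random seed, and give it the following stronger oracle. At a query $x$, reveal the offsets and membership of previously unrevealed coordinates, in decreasing order of the score $x_j-o_j$. Continue until a member of $\mathcal W$ appears, with score $t$. Then also reveal every coordinate with score at least $t-1/d$. If no member appears, all coordinates have been revealed.

An unrevealed coordinate cannot attain the maximum defining $G_0$ within $\ell_\infty$-distance $1/(2d)$ of $x$. Thus the revealed information determines $f_0$ on a neighborhood of $x$.

At every stage, the history imposes only individual lower bounds on the unrevealed offsets. Conditionally, those offsets are independent shifted exponentials, and their memberships are independent fair bits. The expected number of coordinates revealed up to the first member of $\mathcal W$ is at most two. Each remaining score lies in the next interval of length $1/d$ with probability at most $1/d$. So a query reveals at most three coordinates in expectation.

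**[0039] The error.** Treat the output $y$ as query $R+1$. By Markov's inequality, more than $d/6$ coordinates are revealed with probability at most $0.18$. Hoeffding's inequality gives $\Pr(d-|\mathcal W|<d/3)\le e^{-d/18}$. Chebyshev's inequality gives $\Pr(\sum_jo_j>2d)\le1/d$. With probability at least $3/4$, none of these events occurs.

In that case, (14) gives $f_0(u)<-7$. Every unrevealed coordinate satisfies $y_j\le G_0(y)+o_j$, so its term in $f_0(y)$ is at least $-(G_0(y)+o_j)/d$. Every revealed coordinate contributes at least $-24/d$. Hence

$$f_0(y)\ge G_0(y)-G_0(y)-2-4=-6>f_0(u)+1.$$

**[0040] Rescaling.** Let $f(x)=\varepsilon f_0(48\sqrt d\,x/B)$, and rescale $u$ and $D$ accordingly. Then $\|u\|\le B$ and $\|u\|_D^2\le48\varepsilon\le N^2$. The Hessian is Lipschitz with constant $C\varepsilon d^{7/2}/B^3$. If $R+1<c(QB^3/\varepsilon)^{2/7}$, this constant is at most $Q$. By averaging, the server then fails with probability at least $3/4$ on some fixed instance in the class. This proves Theorem 2. ∎

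With $D$ supplied, Nesterov's method has error at most $2\|u\|_D^2/R^2$ relative to $u$. It therefore solves these instances in ten rounds.

**[0041] Proof of Corollary 2.** It suffices to obtain each term of $R_*$ separately. The second is Theorem 2.

The first is known. Randomized methods need $\Omega(\sqrt{LB^2/\varepsilon})$ gradient queries, for $\varepsilon\le cLB^2$, to minimize $L$-smooth convex quadratics whose minimizers have norm at most $B$ (Simchowitz, 2018). Take $L=N^2/B^2$ and $D=LI$.

For the third, use the standard two-point argument. Put $t=4\varepsilon/(\sigma B)$. If $t>1/2$, the term is at most a constant and there is nothing to prove. Otherwise, take two clients with losses $\pm\sigma x/2$ on $\mathbb R$ and weights $(1\pm t)/2$, in an unknown order. Here $D=0$ is valid, and one of $u=\pm B$ has $f(u)=-2\varepsilon$. Success requires identifying the order. The server sees at most $nR$ independent draws, each contributing at most $4t^2$ to the relative entropy. Pinsker's inequality gives $nRt^2\ge c$. ∎

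### Additional Disclosure

**[0042]** The results concern convex losses and one local step. They make no claim about nonconvex losses or about gains from further local computation. Assumption 2 is a uniform bound, which is stronger than a variance bound. The probes use very small finite differences in exact arithmetic, and the constants and logarithms have not been optimized for practical use.
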